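# SETH-Tight Bounds for Comparing Counts in Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, under the Strong Exponential Time Hypothesis (SETH), the cost of comparing COUNT and bounded SUM aggregates on tuple-independent databases. The results cover all connected, non-repeating hierarchical joins without projection.

For a join with edge cover number $\rho$ over $N$ tuples, the probability of a comparison with a constant $c$ can be computed with $\tilde O(Nc^{1-1/\rho})$ additions, subtractions and multiplications. Comparing two aggregates over disjoint relations, with cover numbers $\rho_1\ge\rho_2$, takes $\tilde O(N^{1+\rho_2-\rho_2/\rho_1})$ such operations. Both bounds are attained by decomposition trees with truncation and fast convolution. Our main result is that, under SETH, neither can be improved by a polynomial factor for any of these queries. For joins in which the variables of one atom are strictly contained in those of another, we also determine the exponent of the bit complexity, again under SETH.

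## 1. INTRODUCTION

This paper asks how fast the tractable aggregate queries on probabilistic databases can be evaluated.

Fink, Han and Olteanu [7] compile aggregates, and comparisons between aggregates, into decomposition trees (d-trees). They prove that COUNT and bounded SUM over hierarchical joins have polynomial data complexity. The d-tree of such a join has linear size, but the distributions at its nodes can be much larger. For a join with up to $N^\rho$ answers, their Proposition 3 gives the bound $O(N^{2\rho+1})$. By contrast, the probability that the join is non-empty takes a linear number of arithmetic operations [4]. The result of a comparison is also a single probability, so output size does not explain this gap.

Earlier work supplies algorithms and separates polynomial time from #P-hardness. Ré and Suciu evaluate HAVING conditions with truncated distributions [13], and Grohe et al. give a dichotomy under bag semantics [8]. Todor et al. speed up convolution by the fast Fourier transform [16]. Sen et al. evaluate a count threshold $c$ over independent tuples in time $O(Nc)$ [15]. The fine-grained lower bounds of Feng et al. concern expected counts [6], which take near-linear time for our queries. We know of no earlier result that determines the exponent of count comparisons for hierarchical joins.

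EXAMPLE 1. Consider uncertain tables Offer(shop, product), Visit(shop, customer) and Voucher(id). We ask whether there are enough vouchers for every offer seen by every customer:

$$|\mathrm{Offer}\bowtie\mathrm{Visit}|\ \le\ |\mathrm{Voucher}|.$$

On a certain database this takes near-linear time. Its probability can be computed with $\tilde O(N^{3/2})$ arithmetic operations, and under SETH the exponent $3/2$ is optimal. Joining a third table Staff(shop, employee) on the left changes the optimal exponent to $5/3$. □

Our contributions, in the order of the sections, are as follows. All concern connected, non-repeating hierarchical joins without projection.

- We bound the cost of truncated d-trees by $\tilde O(Nc^{1-1/\rho})$ arithmetic operations (Section 3). The ingredients of the algorithm are known [7, 13, 16].

- Under SETH, we prove a matching lower bound for every query with $\rho\ge2$, every comparison operator, and every range $c\le N^\gamma$ with $0<\gamma\le\rho$ (Sections 4 and 5). It also applies to arbitrary exact algorithms, even if each input probability has $O(\log N)$ bits. The exponent for two aggregates follows.

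- Suppose the variables of one atom are strictly contained in those of another. For inputs of $B$ bits, including the digits of the probabilities, we show that $\tilde O(Bc)$ bit operations are optimal under SETH (Section 6).

- For one query per value of $\rho\ge2$, we extend the main lower bound to multiplicative approximation of the probability that the count equals $c$ (Section 6).

The closest technique is the SETH lower bound for Subset Sum by Abboud, Bringmann, Hermelin and Shabtay [1]. From it we take the grouping of variables and clauses, the use of Behrend's construction [2] to test consistency, and the idea of asking for the disjunction of many instances. Their theorem does not give ours, for three reasons:

1. A large item must be the size of a join of small tables, so it has to factorise.
2. In Example 1, no tuple switches a whole item on or off.
3. Many instances must share one count without interfering.

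We meet these requirements by Chinese remaindering, by cancellation modulo a prime, and by taking the logarithm of a generating function. Jin and Wu use such a logarithm in an algorithm for Subset Sum [11].

## 2. PRELIMINARIES

### 2.1 Queries and Aggregates

In a *tuple-independent database*, each of $N$ tuples is present independently with a given probability. A tuple is *certain* if its probability is 1.

DEFINITION 1. *A* query *is a natural join, without projection, of atoms with distinct relation symbols. Each atom lists one or more distinct variables, and $at(x)$ is the set of atoms containing $x$. We require the query to be* hierarchical *(any two sets $at(x)$ are disjoint or nested) and* connected *(some* root *variable occurs in all atoms).*

*The* cover number *$\rho(Q)$ is the number of distinct inclusion-minimal sets $at(x)$. An atom in none of these sets is a* guard*, and a query with a guard is* guarded.

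The minimal sets are pairwise disjoint, and one atom from each covers all variables. Hence $\rho(Q)$ is the usual edge cover number, and $Q$ has at most $N^{\rho(Q)}$ answers. An atom is a guard exactly if its variables are strictly contained in those of another atom.

The *star* $S_1(x,y_1),\dots,S_\rho(x,y_\rho)$ has cover number $\rho$. So does the *guarded star*, which has the further atom $R(x)$.

The *aggregate* $\alpha$ of $Q$ is either the number of answers in a random world or a bounded SUM. In the latter case, each tuple of one relation carries an extra value in $\{0,\dots,m\}$, for a constant $m\ge1$, and these values are summed over the answers. COUNT is the case where all values are 1.

Fix $\theta\in\{=,\ne,\le,\ge,<,>\}$. We study two problems:

- computing $\Pr[\alpha\,\theta\,c]$, where the integer $c\ge1$ is part of the input;
- computing $\Pr[\alpha_1\,\theta\,\alpha_2]$, for aggregates of queries $Q_1,Q_2$ over disjoint relations with cover numbers $\rho_1\ge\rho_2$.

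Queries are fixed, and $\tilde O$ hides polylogarithmic factors.

### 2.2 Models of Computation

Algorithms are deterministic and run on a RAM with words of logarithmic length. An *exact algorithm* reads probabilities as fractions and returns the result as a fraction. Its method is unrestricted.

An *arithmetic algorithm* keeps probabilities in special registers. At unit cost it may copy, add, subtract and multiply them, and load 0 or 1. It cannot otherwise inspect them. This model covers the evaluation of d-trees, and more generally any compilation into division-free arithmetic circuits.

REMARK 1. Suppose the denominators of the input probabilities are at most $N^{O(1)}$ and are not divisible by a prime $p\le N^{O(1)}$. Then an algorithm of either kind with running time $T$ yields the result modulo $p$ in time $\tilde O(T+N)$. An arithmetic algorithm is simply run in $\mathbb F_p$. The output of an exact algorithm is multiplied by the product of the input denominators, which gives an integer. We reduce this integer and divide by the same product in $\mathbb F_p$. □

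### 2.3 Hypothesis and Tools

SETH states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$ [9]. Besides Chebyshev's estimates for primes, we use three published results.

- **Sparsification [10].** For all $k$ and $\eta>0$, a $k$-CNF on $\nu$ variables can be rewritten, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ $k$-CNFs on the same variables, each with $O_{k,\eta}(\nu)$ clauses.
- **Linnik's theorem [12].** The least prime congruent to 1 modulo $\Lambda\ge2$ is at most $\Lambda^{C_0}$, for an absolute constant $C_0$.
- **Fast multiplication [3, 14].** Polynomials of degree $\ell$ over any ring can be multiplied with $\tilde O(\ell)$ ring operations. Integers of $\ell$ bits can be multiplied and divided with $\tilde O(\ell)$ bit operations.

## 3. QUERY EVALUATION BY TRUNCATED DECOMPOSITION TREES

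We first establish the upper bounds.

THEOREM 1 (UPPER BOUNDS). *Let the database have $N$ tuples and length $B$ bits.*

1. *$\Pr[\alpha\,\theta\,c]$ can be computed by an arithmetic algorithm in time $\tilde O(Nc^{1-1/\rho})$, where $\rho=\rho(Q)$, and by an exact algorithm with $\tilde O(Bc)$ bit operations.*
2. *For $\Pr[\alpha_1\,\theta\,\alpha_2]$, the respective bounds are $\tilde O(N^{1+\rho_2-\rho_2/\rho_1})$ and $\tilde O(B^{1+\rho_2})$.*

PROOF. We may assume $c\le mN^\rho$, since otherwise the comparison is trivial.

Write $\alpha$ as a sum over the values of a root variable. Each summand is a product over the connected components of the residual query, and we recurse on these. Tuples that occur in no answer are dropped. This gives an expression of constant depth in which each tuple occurs at most once, and sorting builds it in near-linear time. Replace each sum and product by a balanced binary tree. The result is a d-tree of depth $O(\log N)$ in which the two children of a node are independent.

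Consider a node with $s$ tuples below it. It aggregates answers of a residual query, and each of these is determined by at most $\rho$ of the $s$ tuples. Its value is therefore at most $ms^\rho$. We store only the probabilities of the values $0,\dots,\ell$, where

$$\ell=\min(c,ms^\rho)\le c^{1-1/\rho}(ms^\rho)^{1/\rho}=O(s\,c^{1-1/\rho}).$$

At a sum node, one polynomial multiplication computes them from the vectors $P_1,P_2$ of the children. At a product node we use

$$P[0]=P_1[0]+P_2[0]-P_1[0]P_2[0],\qquad P[v]=\sum_{v_1v_2=v}P_1[v_1]P_2[v_2]\quad(1\le v\le\ell),$$

which has $\tilde O(\ell)$ terms in total. The numbers $s$ on one level of the tree add up to at most $N$. The root vector and $1$ determine $\Pr[\alpha\,\theta\,c]$ by additions and subtractions. This proves the arithmetic bound.

For the bit bound, store each entry as an integer over the product of the denominators of the tuples below the node. If these tuples occupy $s'$ bits, the integers have $O(s')$ bits. Multiplying polynomials by packing them into integers, the node costs $\tilde O(cs')$. Each level thus costs $\tilde O(Bc)$.

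For part 2, compute both root vectors with $c=mN^{\rho_2}$, an upper bound on $\alpha_2$. Then evaluate $\sum_{v\le c}\Pr[\alpha_2=v]\Pr[\alpha_1\,\theta\,v]$ using prefix sums. □

## 4. LOWER BOUNDS I: FROM FORMULAS TO CONGRUENCES

This section reduces our task to stars and expresses satisfiability by congruences.

LEMMA 1. *Let $Q$ have cover number $\rho$.*

1. *If $\rho\ge2$, a database for the star can be turned into a database for $Q$, larger by a constant factor, with the same distribution of COUNT. If $Q$ is guarded, the same holds for the guarded star, also when $\rho=1$.*
2. *For each $c\ge1$, one can construct a database of $O(c^{1/\rho})$ certain tuples on which $Q$ has exactly $c$ answers.*

PROOF. For part 1, choose a root $x$ and variables $y_1,\dots,y_\rho$ with the $\rho$ minimal atom sets. Under either assumption these variables are distinct. Fix all other variables to 0. One atom of $at(y_j)$ receives a copy of $S_j$, and the other atoms of $at(y_j)$ receive certain copies. Each guard receives one certain tuple per value of $x$. For the guarded star, one guard receives a copy of $R$ instead. The counts agree in every world.

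For part 2 with $\rho=1$, use $c$ answers over disjoint values. For $\rho\ge2$, write $c=\sum_{i<\rho}c_is^i$ in base $s=\lfloor c^{1/\rho}\rfloor+1$. Give the root value $i$ of the star $c_i$ tuples in $S_1$, $s$ tuples in each of $i$ further relations, and one tuple in each remaining relation. Then apply part 1. □

For any $\theta$, at most two comparisons with constants in $\{c-1,c,c+1\}$ determine $\Pr[\alpha=c]$. It therefore suffices to prove lower bounds for COUNT, for equality, and for stars or guarded stars. By part 2, a constant can be replaced by a second aggregate.

**Constraint Systems.** Fix a positive integer $\kappa$. For a parameter $b$, let $L=b^4$ and $n=b^5$.

A *system* has $L$ unknowns, called *words*, which range over $\{0,1\}^b$. It has $K\le\kappa b^4$ constraints. Constraint $i$ has a *scope* $X_i\subseteq[L]$ of size at most $\kappa b$, and a list of allowed assignments to the words in $X_i$. Every word lies in at least two scopes. The scopes form the *shape* of the system.

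An *item* is a pair $(i,\tau)$ such that constraint $i$ allows $\tau$. There are at most $H=K2^{\kappa b^2}=2^{o(n)}$ items. Asymptotic notation may depend on $\kappa$, and $b$ is assumed sufficiently large.

LEMMA 2. *Suppose there are constants $0<\delta\le1$ and $C\ge1$ with the following property for every $\kappa$. After preprocessing a shape in time $2^{Cn+o(n)}$, one can decide whether a given system of that shape has a solution in time $2^{(1-\delta)n+o(n)}$. Then SETH fails.*

PROOF. Given a $k$-CNF on $\nu$ variables, sparsify it with $\eta=\delta/(4C)$. Let $b=\lfloor(\nu/(2C))^{1/5}\rfloor$, so that $n=\nu/(2C)-o(\nu)$.

In each sparse formula, split the first $n$ variables into words. Split the $O(n)$ clauses into $O(b^4)$ batches of at most $b$ clauses. Each batch is a constraint on the at most $kb$ words that it mentions. Add two always-true constraints for each word.

Every assignment to the other $\nu-n$ variables now gives a system, and all these systems have the same shape. The total time is

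$$2^{\eta\nu+o(\nu)}\big(2^{\nu/2}+2^{\nu-\delta n}\big)\le2^{(1-\delta/(4C))\nu+o(\nu)}.$$

The saving is independent of $k$. □

**Testing Consistency.** The next lemma is a modular form of the test in [1].

LEMMA 3. *Given a shape, one can compute in time $2^{o(n)}$:*

- *a number $Y$ with $2^b\le Y\le2^{b+o(b)}$;*
- *distinct primes $q_1,\dots,q_L\in(Y,2Y]$;*
- *a non-zero residue $r_l(i,\tau)$ modulo $q_l$ for each $i$, each $l\in X_i$, and each assignment $\tau$ to $X_i$.*

*They have the property that assignments $\tau_1,\dots,\tau_K$ to the scopes agree on word $l$ if and only if*

$$\sum_{i:\,l\in X_i}r_l(i,\tau_i)\equiv0\pmod{q_l}.$$

PROOF. Let $h=\lceil\sqrt b\,\rceil$, and view the value of a word as a vector $v\in\{0,\dots,2^h-1\}^h$. Define

$$\varphi(v)=1+\sum_{s=0}^{h-1}v_s(K2^h)^s+\|v\|_2^2\,(K2^h)^h,\qquad Y=K\max_v\varphi(v).$$

Then $2^b\le Y\le2^{b+O(\sqrt b\log b)}$, and $(Y,2Y]$ contains at least $L$ primes.

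Suppose word $l$ lies in $t+1$ scopes, where $1\le t<K$. Set $r_l(i,\tau)=-t\varphi(\tau(l))$ for the first of these constraints, and $r_l(i,\tau)=\varphi(\tau(l))$ for the others. These integers are non-zero, and they and their sum have absolute value at most $Y$. The congruence is therefore equivalent to

$$\varphi(v^1)+\dots+\varphi(v^t)=t\varphi(v^0),$$

where $v^0,\dots,v^t$ are the values given to the word.

This equation holds if the values agree. Conversely, suppose it holds. After cancelling the constants, no carries occur in the lowest $h$ digits in base $K2^h$. Hence $\sum_{s\ge1}v^s=tv^0$ and $\sum_{s\ge1}\|v^s\|^2=t\|v^0\|^2$. It follows that $\sum_{s\ge1}\|v^s-v^0\|^2=0$. □

A product of $L'$ of these primes is $2^{bL'+o(n)}$. The product over one scope is at most $\Delta=(2Y)^{\kappa b}=2^{O(b^2)}$. For disjoint sets of words $P_1,\dots,P_\rho$ we write

$$M_j=\prod_{l\in P_j}q_l,\qquad M=\prod_jM_j,\qquad M_{ij}=\prod_{l\in P_j\setminus X_i}q_l.\tag{1}$$

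Thus $M_j/\Delta\le M_{ij}\le M_j$.

## 5. LOWER BOUNDS II: THE ARITHMETIC EXPONENT

This section proves that the arithmetic bounds of Theorem 1 are optimal. For cover number 1 they are already near-linear.

THEOREM 2 (MAIN LOWER BOUND). *Assume SETH and let $\varepsilon>0$. The following hold for arithmetic and for exact algorithms, even if every probability has the form $1/u$ for an integer $u\le N^{O(1)}$.*

1. *Let $\rho=\rho(Q)\ge2$ and let $\gamma\in(0,\rho]$ be rational. No algorithm computes $\Pr[\alpha\,\theta\,c]$ in time $O(N^{1+\gamma(1-1/\rho)-\varepsilon})$ on all inputs with $c\le N^\gamma$.*
2. *If $\rho_1\ge2$, no algorithm computes $\Pr[\alpha_1\,\theta\,\alpha_2]$ in time $O(N^{1+\rho_2-\rho_2/\rho_1-\varepsilon})$.*

Part 2 follows from part 1 with $\gamma=\rho_2$ and Lemma 1. We prove part 1 for the star and equality.

Let $e=1+\gamma(1-1/\rho)$, so that $\gamma\le e$. Let $L_1$ be the largest multiple of $\rho$ not exceeding $\gamma L/e$. Call the first $L_1$ words *inner* and the others *outer*. Their numbers of bits, $n_1=bL_1$ and $n_2=n-n_1$, satisfy

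$$n_1=\gamma n/e+o(n),\qquad n_2+n_1/\rho=n/e+o(n).\tag{2}$$

Split the inner words into sets $P_1,\dots,P_\rho$ of equal size, and use the notation of Eq. (1). The database will enumerate the outer words, and the count will test the inner words.

### 5.1 Preprocessing the Shape

Let $J=K(3\Delta)^\rho$. Choose distinct primes $\pi_0,\pi_1\in(JK^\rho,4JK^\rho]$. They exceed $J$, $K^{\rho+1}$ and every $q_l$. Put

$$d_i=\pi_0\pi_1\prod_{l\in X_i,\ l\text{ inner}}q_l,\qquad d=\max_id_i=2^{O(b^2)}.$$

We need many numbers with prescribed residues. They must have similar magnitudes and a small common multiple. We obtain them by the random-product argument of Erdős and Rényi [5].

LEMMA 4. *In time $2^{o(n)}$ one can find integers $W,\Gamma\le2^{O(b^4)}$ such that, for every $i$, every unit modulo $d_i$ is represented by a divisor of $\Gamma$ in $[W,3W]$.*

PROOF. Let $t=\lceil3\log_2d\rceil$. For $s\in[t]$, draw integers $w_{s,0},w_{s,1}$ independently and uniformly from $(td^2,(t+1)d^2]$. Let $\Gamma$ be the product of all $2t$ numbers, and let $W=(td^2)^t$. For $\sigma\in\{0,1\}^t$, the product $w_\sigma=\prod_sw_{s,\sigma_s}$ divides $\Gamma$. It lies in $[W,3W]$ because $(1+1/t)^t<3$.

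Fix $i$. The number $d_i$ has at most $\kappa b+2$ prime factors, all larger than $2^b$. So the residue of each drawn number is within total variation distance

$$\zeta=1/d+(\kappa b+2)2^{-b}$$

of a uniform unit modulo $d_i$.

For independent uniform units, the $2^t$ products are uniform and pairwise independent, since any two of them each have a factor that the other lacks. By Chebyshev's inequality, they miss a given unit with probability at most $d/2^t\le d^{-2}$.

Over all $i$ and all units, the failure probability is at most $K(2t\zeta+1/d)=b^{O(1)}2^{-b}<1$. Exhaustive search finds a successful choice in time $2^{O(b^4)}$. □

Let $p$ be the least prime congruent to 1 modulo $6\cdot2^nM\Gamma$. This modulus is at most $2^{2n+o(n)}$. By Linnik's theorem, brute force finds $p$ and a generator of $\mathbb F_p^*$ in time $2^{Cn+o(n)}$, for an absolute constant $C$. Note that $p>2^n>J$. Everything so far depends only on the shape.

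### 5.2 Constructing the Database

**Bundles.** Let $a$ divide $M\Gamma$, so that $6a$ divides $p-1$. The polynomial

$$f_a(z)=1-z^a+z^{2a}$$

has $2a$ distinct roots in $\mathbb F_p$. They are the powers $\xi^s$ with $s\equiv\pm1\pmod6$, where $\xi$ has order $6a$. None is 0 or 1, since $f_a(0)=f_a(1)=1$.

A *bundle of step $a$* has one tuple for each root $r$. Its probability is $1/u_r$, where $u_r\in\{2,\dots,p-1\}$ and $u_r\equiv1-r$. The number of present tuples in the bundle has generating function

$$\prod_r\frac{u_r-1+z}{u_r}\equiv\prod_r\frac{z-r}{1-r}=f_a(z)\pmod p.\tag{3}$$

Modulo $p$, the bundle thus has $0$, $a$ or $2a$ present tuples, with weights $1,-1,1$.

EXAMPLE 2. Let $p=13$ and $a=2$. Four tuples with probabilities $\frac13,\frac17,\frac18,\frac1{12}$ have generating function

$$(924+832z+233z^2+26z^3+z^4)/2016\equiv1-z^2+z^4\pmod{13}.\qquad□$$

**Groups.** Given a system, we use each assignment $x$ to the outer words as a root value. The tuples with root value $x$ form a *group*. They have distinct $y$-values and make up the following bundles:

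- in $S_1$, one bundle with *label* $i$ for each item $(i,\tau)$ such that $\tau$ agrees with $x$;
- in each $S_j$ with $j\ge2$, one bundle with label $i$ for each $i\in[K]$.

A bundle with label $i$ in $S_j$ has step $a=M_{ij}w$. We choose $w$ by Lemma 4 so that

$$a\equiv1\pmod{\pi_0},\qquad a\equiv i\pmod{\pi_1},\tag{4}$$

and so that, for each inner word $l\in X_i$,

$$a\equiv\begin{cases}r_l(i,\tau)&\text{if }j=1,\\1&\text{if }j\ge2\end{cases}\pmod{q_l}.\tag{5}$$

This is possible because $M_{ij}$ and the prescribed residue class are units modulo $d_i$.

Each group has $2^{o(n)}$ bundles, and each step is at most $3WM_j=2^{n_1/\rho+o(n)}$. By Eq. (2), the database has $2^{n/e+o(n)}$ tuples, and it can be written down in that time.

A product of $\rho$ steps, one from each relation, lies between $V=M(W/\Delta)^\rho$ and $U=M(3W)^\rho$. We have $KU=JV$. The *targets* are

$$\mathcal C=\Big\{c\in[KU]\ :\ M\mid c,\quad c\equiv K\ (\mathrm{mod}\ \pi_0),\quad c\equiv\sum_{i=1}^Ki^\rho\ (\mathrm{mod}\ \pi_1)\Big\}.$$

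There are at most $K(3W)^\rho=2^{o(n)}$ targets, and each is at most $2^{\gamma n/e+o(n)}$.

### 5.3 Separating the Groups

For $I\subseteq[K]\times[\rho]$, let $\mathcal D_I$ be the database that keeps the bundles with label $i$ in $S_j$ exactly when $(i,j)\in I$. Let $Z_I\in\mathbb F_p[z]$ be the generating function of its count. Let $F_{x,I}$ be that of the count within group $x$. Groups are independent, so $Z_I=\prod_xF_{x,I}$.

A *choice* $\mu$ assigns a multiplicity $\mu_\beta\in\{0,1,2\}$ to each bundle $\beta$ of a group. Write $a_\beta$ for the step of $\beta$, and put

$$|\mu|=\sum_\beta\mu_\beta,\qquad\mathrm{val}(\mu)=\prod_{j=1}^\rho\ \sum_{\beta\text{ in }S_j}\mu_\beta a_\beta.$$

By Eq. (3), $F_{x,I}=\sum_\mu(-1)^{|\mu|}z^{\mathrm{val}(\mu)}$, where $\mu$ ranges over the choices on the bundles of group $x$ in $\mathcal D_I$.

Call $\mu$ *active* if $\mathrm{val}(\mu)>0$. Within one relation, the signs of all assignments of multiplicities sum to 1, so those of the non-zero assignments sum to 0. Hence the signs of all choices sum to 1, and those of the active choices sum to 0. It follows that

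$$F_{x,I}=1+\sum_{\mu\text{ active}}(-1)^{|\mu|}z^{\mathrm{val}(\mu)}.\tag{6}$$

Work in $\mathbb F_p[z]/(z^{KU+1})$. Let $\mathfrak a$ be the ideal spanned by the monomials of degree at least $V$. Then $F_{x,I}\in1+\mathfrak a$, and $\mathfrak a^{J+1}=0$ because $KU=JV$. For $G\in\mathfrak a$ define

$$\log(1+G)=\sum_{k=1}^J\frac{(-1)^{k-1}}kG^k.$$

Up to total degree $J$, the formal identity $\log((1+G)(1+G'))=\log(1+G)+\log(1+G')$ has coefficients in $\mathbb Z[1/J!]$. Since $p>J$, it holds in our ring. Therefore

$$\log Z_I=\sum_x\log F_{x,I}.\tag{7}$$

No term on the right involves two groups. We now read off the solutions from

$$\Psi=\sum_{I\subseteq[K]\times[\rho]}(-1)^{\rho K-|I|}\sum_{c\in\mathcal C}[z^c]\log Z_I.$$

PROPOSITION 1. *In $\mathbb F_p$, $\Psi$ equals $\pm(K-1)!$ times the number of solutions of the system.*

PROOF. Expand $\Psi$ using Eqs. (6) and (7). Each term consists of a group $x$ and a sequence $\mu^1,\dots,\mu^k$ of active choices in that group, with $k\le J$ and total value $c\in\mathcal C$. Its weight is

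$$(-1)^{k-1+\sum_s|\mu^s|}/k.$$

The alternating sum over $I$ retains exactly those sequences that, for every pair $(i,j)$, give positive multiplicity to some bundle with label $i$ in $S_j$.

Fix such a sequence and multiply out its values. This gives a multiset $E$ of tuples $(\beta_1,\dots,\beta_\rho)$ of bundles, to which $\mu^s$ contributes $\prod_j\mu^s_{\beta_j}$ copies of $(\beta_1,\dots,\beta_\rho)$. We have

$$c=\sum_{(\beta_1,\dots,\beta_\rho)\in E}\ \prod_ja_{\beta_j}.$$

*The multiset has $K$ members.* Each summand is at least $V$, so $|E|\le J<\pi_0$. By Eq. (4), $|E|\equiv c\equiv K\pmod{\pi_0}$. Thus $|E|=K$.

*Each choice contributes one member.* The choices are active, so every bundle with positive multiplicity occurs in $E$. Every label therefore occurs in every coordinate of $E$. As $|E|=K$, it occurs there exactly once.

If some $\mu^s$ had total multiplicity at least 2 in one relation, two members of $E$ would share a bundle in another coordinate, which exists because $\rho\ge2$. This is impossible. So each $\mu^s$ selects one bundle per relation, with multiplicity 1, and $k=K$.

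*Each member has a single label.* Write $i_1,\dots,i_\rho$ for the labels of a member. By Eq. (4),

$$\sum_Ei_1\cdots i_\rho\equiv\sum_{i=1}^Ki^\rho\pmod{\pi_1}.$$

Both sides are at most $K^{\rho+1}<\pi_1$, so they are equal. The inequality of arithmetic and geometric means gives $i_1\cdots i_\rho\le(i_1^\rho+\dots+i_\rho^\rho)/\rho$. Summed over $E$, these upper bounds also give $\sum_ii^\rho$. Equality thus holds for every member, which forces $i_1=\dots=i_\rho$.

*The members form a solution.* The sequence is now an ordering of items $(1,\tau_1),\dots,(K,\tau_K)$ that agree with $x$. Let $l\in P_j$ be an inner word, and consider the product of the steps of the member with label $i$. If $l\in X_i$, this product is congruent to $r_l(i,\tau_i)$ modulo $q_l$, by Eq. (5). Otherwise it is divisible by $q_l$, because $M_{ij}$ is. By Lemma 3, $M$ divides $c$ exactly when the $\tau_i$ agree on all inner words.

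Conversely, a solution determines $x$ and $\tau_1,\dots,\tau_K$. The corresponding $K$ choices use every pair $(i,j)$. Their total value is at most $KU$ and satisfies the three congruences defining $\mathcal C$. Hence each solution contributes exactly $K!$ sequences, all of weight $(-1)^{K-1+\rho K}/K$. □

PROOF OF THEOREM 2. There are at most $2^n<p$ solutions, and $K<p$. So the system has a solution if and only if $\Psi\ne0$.

By the binomial theorem, $\log Z_I$ is a linear combination of $Z_I^0,\dots,Z_I^J$, with coefficients computable in time $2^{o(n)}$. Moreover, $[z^c]Z_I^s$ is the probability, modulo $p$, that the count equals $c$ on $s$ disjoint copies of $\mathcal D_I$. We thus obtain $\Psi$ from at most $2^{\rho K}J|\mathcal C|=2^{o(n)}$ query evaluations.

Pad these databases with tuples that join with nothing, to a common size $N=2^{n/e+o(n)}$ with $N^\gamma>KU$. Every denominator is less than $p$, and $p\le N^{O(1)}$ with an exponent independent of $\kappa$.

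Suppose an algorithm runs in time $O(N^{e-\varepsilon})$, where we may assume $\varepsilon\le e-1$. By Remark 1, we decide the system in time $2^{(1-\varepsilon/e)n+o(n)}$ after the preprocessing of Section 5.1. By Lemma 2, SETH fails. □

## 6. LOWER BOUNDS III: BIT COMPLEXITY AND APPROXIMATION

A guard tuple switches a whole group on or off, so guarded queries need no cancellation. This section uses guards to obtain two further bounds. Both rest on a direct encoding of items.

LEMMA 5. *Let $P_1,\dots,P_\rho$ be disjoint sets of words, with the notation of Eq. (1). In time $2^{o(n)}$ one can compute*

- *a number $A(i,\tau)=w(i,\tau)M_{i1}\cdots M_{i\rho}$ for each item, where $1\le w(i,\tau)\le2^{o(n)}$;*
- *a bound $T=M2^{o(n)}$ on the sum of these numbers;*
- *a set $\mathcal C\subseteq[T]$ of size at most $2^{o(n)}$.*

*A set of items has its $A$-sum in $\mathcal C$ if and only if it has exactly one item per constraint and these items agree on $P_1\cup\dots\cup P_\rho$.*

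PROOF. Let $g_i=1+(H+1)(K+1)^i$. Let $\Theta=2^{o(n)}$ be the least power of two above $Hg_K$. By Chinese remaindering, choose $w(i,\tau)\in[\Theta\Delta]$ so that

- $A(i,\tau)\equiv g_i\pmod\Theta$, and
- $A(i,\tau)\equiv r_l(i,\tau)\pmod{q_l}$ for every $l\in X_i\cap\bigcup_jP_j$.

Let $T=H\Theta\Delta M$. Let $\mathcal C$ consist of the multiples of $M$ in $[T]$ that are congruent to $\sum_ig_i$ modulo $\Theta$.

Both $\sum_ig_i$ and the sum of the $g_i$ over any set of items are less than $\Theta$. The congruence modulo $\Theta$ therefore makes them equal. Reducing modulo $H+1$ shows that the set has $K$ items. Comparing digits in base $K+1$ then shows that it has one per constraint. The converse is immediate. For such a set, Lemma 3 shows that divisibility by $M$ is equivalent to agreement. □

**Bit Complexity.** The digits of the result can test a second set of words. The next theorem uses probabilities with many digits, and these count towards the input length $B$.

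THEOREM 3 (BIT COMPLEXITY). *Assume SETH and let $\varepsilon>0$.*

1. *Let $Q$ be guarded and let $\gamma\in(0,\rho(Q)]$ be rational. No exact algorithm computes $\Pr[\alpha\,\theta\,c]$ in time $O(B^{1+\gamma-\varepsilon})$ on all inputs with $c\le B^\gamma$.*
2. *If $Q_1$ or $Q_2$ is guarded, no exact algorithm computes $\Pr[\alpha_1\,\theta\,\alpha_2]$ in time $O(B^{1+\rho_2-\varepsilon})$.*

PROOF. By Lemma 1, it suffices to prove part 1 for the guarded star and equality. This time, let the number of inner words be the largest multiple of $\rho$ not exceeding $\gamma L/(1+\gamma)$. Then

$$n_1=\frac{\gamma n}{1+\gamma}+o(n),\qquad n_2=\frac n{1+\gamma}+o(n),\qquad\frac{n_1}\rho\le\frac n{1+\gamma}.$$

Apply Lemma 5 to the inner words, split into $\rho$ equal parts, to get $A$ and $\mathcal C$. Apply it to the outer words, as one part, to get $A'$ and $\mathcal C'$. Let $\Omega=2^{H+1}$.

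Create one group per item $(i,\tau)$. It has $w(i,\tau)M_{i1}$ certain tuples in $S_1$ and $M_{ij}$ certain tuples in each other $S_j$, so that the product of these numbers is $A(i,\tau)$. Its $R$-tuple has probability

$$\Omega^{A'(i,\tau)}\big/\big(1+\Omega^{A'(i,\tau)}\big).$$

After padding, the input has length $B=2^{n/(1+\gamma)+o(n)}$, and $B^\gamma$ exceeds every $c\in\mathcal C$. For each $c$,

$$\Pr[\alpha=c]\prod_{(i,\tau)}\big(1+\Omega^{A'(i,\tau)}\big)=\sum_{E:\,A(E)=c}\Omega^{A'(E)},$$

where $E$ ranges over sets of items and $A(E),A'(E)$ are their sums.

There are fewer than $\Omega$ sets. So digit $c'$ of this integer in base $\Omega$ counts the sets with sums $c$ and $c'$. By Lemma 5, the system has a solution exactly if this digit is non-zero for some $c\in\mathcal C$ and $c'\in\mathcal C'$.

We may assume $\varepsilon\le\gamma$. The supposed algorithm then decides the system in time $2^{(1-\varepsilon/(1+\gamma))n+o(n)}$, and Lemma 2 applies. □

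EXAMPLE 3. The query $R(x),S(x,y)$ has the shape of the join between suppliers and their products in Example 14 of [7]. It is guarded and has cover number 1. Comparing its count with a constant takes a near-linear number of arithmetic operations. Under SETH, writing down the exact probability nevertheless takes time $B^{2-o(1)}$, although the result has only $O(B)$ bits. □

**Approximation.** Two nested guards give the main lower bound without any use of exact arithmetic.

THEOREM 4 (NON-ZERO PROBABILITY). *Assume SETH. Let $\rho\ge2$, let $\gamma\in(0,\rho]$ be rational, and let $\varepsilon>0$. Let $\alpha$ be the count of*

$$R(u),\ R'(u,x),\ S_1(u,x,y_1),\dots,S_\rho(u,x,y_\rho).$$

*No algorithm decides whether $\Pr[\alpha=c]>0$ in time $O(N^{1+\gamma(1-1/\rho)-\varepsilon})$ on all inputs with $c\le N^\gamma$ and probabilities in $\{\frac12,1\}$. The same therefore holds for approximating $\Pr[\alpha=c]$ within any multiplicative factor.*

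PROOF. Split the words as in Section 5, and apply Lemma 5 to the inner words. Let $s$ be least with $s^\rho>T$.

For each assignment $u$ to the outer words, create $R(u)$ with probability $\frac12$. For each item that agrees with $u$, create an $R'$-tuple under $u$ with probability $\frac12$. Below it, place certain $S_j$-tuples that produce $A(i,\tau)$ answers, as in the preceding proof. Add one further certain $R'$-tuple under $u$, with $s$ certain tuples in each $S_j$.

The count lies in $[s^\rho,2s^\rho)$ exactly when one $R$-tuple is present. So the system has a solution if and only if $\Pr[\alpha=s^\rho+c]>0$ for some $c\in\mathcal C$.

By Eq. (2), the database has $2^{n/e+o(n)}$ tuples, and these constants are $2^{\gamma n/e+o(n)}$. Padding and Lemma 2 finish the argument as for Theorem 2. □

REMARK 2. For unguarded queries, our results fix the arithmetic exponent but leave the bit exponent between $1+\gamma(1-1/\rho)$ and $1+\gamma$. The same gap remains for guarded queries if every probability has $O(\log N)$ bits. None of the lower bounds applies to constant additive error, which sampling achieves in near-linear time. □
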